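# Optimal Branching by Straight Cuts for Bilinear Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the smallest total volume that the envelopes of a bilinear term can have after branching by straight cuts. Let a box $B$ in the $(x,y)$-plane be divided into $N$ cells by successive straight cuts of arbitrary direction and position, and let the graph of $xy$ over each cell be replaced by its convex hull. We prove that the volumes of these hulls add up to at least $|B|^2/(6N)$, with equality exactly when the cells are boxes of equal area. Branching on the original variables is therefore optimal in this class for every $N$, although a single cell can do better than a box. The proof rests on sharp volume inequalities for triangles and convex quadrilaterals. For a $C^2$ function $h$ with $\det\nabla^2h\le0$ and cells of diameter $O(N^{-1/2})$, we find the optimal asymptotic constant. Branching on the original variables yields this constant if and only if $h_{xx}h_{xy}h_{yy}\equiv0$.

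**Keywords:** Global optimization, bilinear terms, piecewise envelopes, volume, spatial branching, branch-and-refine.

**AMS-MSC 2020:** 90C26, 90C57, 52A40

## 1 Introduction

We study how the domain of a bilinear term should be divided in a branch-and-bound method. For a continuous function $h$ on a compact convex set $K\subset\mathbb R^2$ of area $|K|$, the tightest convex relaxation of $w=h(x,y)$ has volume

$$V_h(K)=\operatorname{vol}\operatorname{conv}\{(x,y,h(x,y)):(x,y)\in K\}.$$

We write $V(K)$ when $h=xy$. On a *box*, that is, an axis-parallel rectangle, this relaxation is a tetrahedron (McCormick, 1976; Al-Khayyal and Falk, 1983), and $V(K)=|K|^2/6$.

The branch-and-refine method of Leyffer, Sartenaer, and Wanufelle (2008) branches on $x$ or $y$ and rebuilds the tetrahedron in each child. Their Section 4.4 supports this rule by comparing vertical, horizontal, and diagonal cuts. The diagonal cut, which enforces the special ordered set (SOS) condition, gives three times the volume of a coordinate bisection. That comparison covers three directions, one branching step, and one way of relaxing a triangle. We ask what happens when all three restrictions are removed.

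A *straight-cut tree* starts from a convex polygon and repeatedly divides one current cell into two cells of positive area by a line. It is a *coordinate tree* if all lines are vertical or horizontal. For a box $B$, our problem is

$$\left\{\begin{array}{ll}\text{minimize}&\displaystyle\sum_{i=1}^N V(K_i)\\ \text{subject to}&K_1,\dots,K_N\text{ are the leaves of a straight-cut tree on }B.\end{array}\right.\tag{P}$$

We show that the optimal value of (P) is $|B|^2/(6N)$, and we find all optimal solutions.

### 1.1 Earlier Comparisons of Envelopes

Volume was proposed as a measure of the strength of a relaxation by Lee and Morris (1994). Speakman and Lee (2018) use it to choose a branching point for a trilinear term. For $xy$, Beach et al. (2024) analyze piecewise McCormick relaxations on rectangular grids, where equally spaced breakpoints are best.

Other cells have been studied one family at a time. Linderoth (2005) derives the envelopes of $xy$ on triangles obtained by cutting a box along its diagonals and builds a simplicial algorithm on them. Belotti (2023) computes hull volumes on cones in order to assess branching by homogeneous inequalities. Anstreicher et al. (2021) optimize a single branching on the product variable. Envelopes over general polygons are described by Göß et al. (2026). A related literature optimizes triangulations for the maximum error of a piecewise linear approximation of $xy$ (Pottmann et al., 2000; Burlacu et al., 2026). These works do not give the minimum volume over all straight-cut trees, and we know of no published solution of (P).

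Our strategy is that of Fejes Tóth (1953) for planar partition problems: bound each cell in terms of its number of sides, and then bound the average number of sides. The main difficulty here is the bound for quadrilaterals, which must be exact.

The rest of this section illustrates two obstacles. Section 2 derives lower bounds from families of chords, and Section 3 applies them to polygons. In Section 4 we solve (P) and extend the analysis to other functions of two variables. Longer computations are collected in the Appendix.

### 1.2 Cells Other Than Boxes

If $V(K)\ge|K|^2/6$ held for every convex polygon, the Cauchy–Schwarz inequality would solve (P). The following example shows that it does not, and that boxes are not the only quadrilaterals with ratio $1/6$.

**Example 1.1** *Rotate the coordinates so that $xy=(u^2-v^2)/2$. On the unit disk we have $u^2-\frac12\le xy\le\frac12-v^2$, so $V\le\pi/2<\pi^2/6$. A regular inscribed polygon with many sides therefore satisfies $V(K)<|K|^2/6$. On the square $0\le u,v\le1$ we have $(u^2-v)/2\le xy\le(u-v^2)/2$, so $V\le1/6$, although no side is parallel to the $x$- or $y$-axis.*

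## 2 Lower Bounds from Chords

In this section we estimate hull volumes without computing envelopes. Every chord of the graph lies in the hull, so any family of chords that covers a cell gives a lower bound.

Let $q$ be a quadratic form with symmetric bilinear form $q(a,b)$. Let $\operatorname{cav}q$ be its concave envelope on a convex polygon $K$, and set

$$E=\operatorname{cav}q-q\ge0,\qquad U_q(K)=\int_KE.$$

Then $V_q=U_q+U_{-q}$. These quantities do not change when $K$ is translated, because a translation changes $q$ by an affine function.

We call $q$ *normalized* if $\det\nabla^2q=-1$. The normalized forms are those obtained from $xy$ by area-preserving linear maps, and they satisfy

$$q(a,b)^2-q(a)q(b)=\tfrac14\det(a,b)^2.\tag{2.1}$$

The *value* of a segment with endpoints $P,Q$ is $q(Q-P)$. For $q=xy$, a segment has value zero exactly when it is parallel to an axis.

A *sweep* of a convex polygon $R\subseteq K$ is a family of noncrossing chords $[P(\sigma),Q(\sigma)]$ that cover $R$. The endpoints move piecewise affinely and monotonically, in opposite senses, along the boundary of $R$. One of them may stand still.

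**Lemma 2.1** *Given a sweep of $R$, let $\chi(z)$ be the value of the chord through $z$. Then $\int_RE\ge\frac16\int_R\chi$.*

**Proof.** At $z=(1-\tau)P+\tau Q$, concavity gives
$$E(z)\ge(1-\tau)q(P)+\tau q(Q)-q(z)=\tau(1-\tau)\,q(Q-P).$$
The Jacobian $J$ of $(\sigma,\tau)\mapsto z$ has constant sign and is affine in $\tau$. Hence $\int_0^1\tau(1-\tau)|J|\,d\tau=\frac16\int_0^1|J|\,d\tau$. □

**Lemma 2.2** *Let $T\subseteq K$ be a triangle whose sides have values $q_a,q_b,q_c$, in any order. Then*

$$\frac{12}{|T|}\int_TE\ge q_a,\tag{2.2a}$$

$$\frac{12}{|T|}\int_TE\ge q_a+q_b-\frac{q_c}{3}.\tag{2.2b}$$

**Proof.** For (2.2a), use the chords parallel to side $a$. They have values $s^2q_a$ and area element $2|T|s\,ds$, for $0\le s\le1$. For (2.2b), use the chords that join side $c$ to the opposite vertex. They have values $(1-s)q_a+sq_b-s(1-s)q_c$ and area element $|T|\,ds$. □

## 3 Envelope Volumes of Polygonal Cells

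We now prove three inequalities. Those for triangles and quadrilaterals are sharp. The one for general polygons only needs to be strong enough for the counting argument of Section 4.

### 3.1 Triangles

**Proposition 3.1** *Every triangle satisfies $V(T)\ge\sqrt{5/3}\,|T|^2/6$, and the constant is best possible.*

**Proof.** Let $q$ be normalized, and let $q_1\ge q_2\ge q_3$ be the values of the sides. Replacing $q$ by $-q$ if necessary, we assume $q_2\ge0$. By (2.1),

$$\Delta:=4|T|^2=(q_1+q_2-q_3)^2-4q_1q_2=(q_1-q_3)^2+q_2(q_2-2q_1-2q_3).$$

With $X=12V_q(T)/|T|$, we must show that $X^2\ge\frac53\Delta$. From (2.2b),

$$\frac{12U_q}{|T|}\ge q_1+q_2-\frac{q_3}3,\qquad \frac{12U_{-q}}{|T|}\ge-q_2-q_3+\frac{q_1}3.\tag{3.1}$$

Thus $X\ge\frac43(q_1-q_3)$. If $q_3\ge0$ or $q_2=0$, then $\Delta\le(q_1-q_3)^2$, and the claim follows from $16/9>5/3$.

In the remaining case, the inequality $X^2\ge\frac53\Delta$ is homogeneous in the side values, so we rescale them to $q_1=1$, $q_2=\lambda^2$, $q_3=-t$, with $0<\lambda\le1$ and $t>0$. Write $T=\operatorname{conv}\{0,a,b\}$ with $q(a)=q_1$ and $q(b)=q_2$. The segment from $b$ to $\lambda a$ has value $-p$, where $p=\lambda\big((1-\lambda)^2+t\big)$. It divides $T$ into parts of areas $\lambda|T|$ and $(1-\lambda)|T|$. For the form $-q$, apply (2.2a) to the first part and (2.2b) to the second:

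$$\frac{12U_{-q}}{|T|}\ge\lambda p+(1-\lambda)\Big(p+t+\frac{(1-\lambda)^2}3\Big)=t+\eta,\qquad\eta=\frac{(1-\lambda)^2(1+2\lambda)}3.$$

Set $s=1+\lambda^2$. Then $X\ge s+\frac43t+\eta$ and $\Delta=(1-\lambda^2)^2+2st+t^2$. Completing the square in $t$ gives

$$\Big(s+\frac{4t}3+\eta\Big)^2-\frac53\Delta=\Big(\frac t3-s+4\eta\Big)^2+\frac53(1-\lambda)^2\Big[2(1+2\lambda)(1+\lambda^2)-(1+\lambda-2\lambda^2)^2-(1+\lambda)^2\Big].$$

The bracket is nonnegative, because $(1+2\lambda)(1+\lambda^2)\ge(1+\lambda)^2$ and $0\le1+\lambda-2\lambda^2\le1+\lambda$.

For sharpness, take $q=(u^2-v^2)/2$ and the vertices $(0,0)$ and $(\ell,\pm1)$, where $\ell=\sqrt{5/3}$. On this triangle, $q$ lies between the convex function $(1-\ell^{-2})u^2/2$ and the concave function $\ell(u-v^2/u)/2$. The volume between them is $\ell(\ell^2+5/3)/12=\sqrt{5/3}\,|T|^2/6$. □

### 3.2 Quadrilaterals

After a translation, the four vertices of a convex quadrilateral $K$ can be written as

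$$P_{s,t}=se_1+te_2+st\,g,\qquad s,t\in\{-1,1\},\qquad g=\mu e_1+\nu e_2.$$

The diagonals are $2(e_1\pm e_2)$, so $|K|=4|\det(e_1,e_2)|$. The *corner triangle* formed by $P_{s,t}$ and its two neighbors has area $(1+\mu t+\nu s)|K|/2$. Hence $|\mu|+|\nu|<1$. We define

$$\alpha=q(e_1),\quad\beta=-q(e_2),\quad\gamma=q(e_1,e_2),\quad S=\mu^2+\nu^2<1,\quad W=\frac{3V_q(K)}{2|K|}.$$

Three substitutions leave $W$ unchanged. Replacing $q$ by $-q$ negates $\alpha,\beta,\gamma$. Replacing $e_2$ by $-e_2$ negates $\gamma$ and $\mu$. Replacing $(q,e_1,e_2)$ by $(-q,e_2,-e_1)$ acts as

$$(\alpha,\beta,\gamma,\mu,\nu)\mapsto(\beta,\alpha,\gamma,-\nu,\mu).\tag{3.2}$$

The next lemma, proved in the Appendix, lists the sweeps that we need. The parameter $\kappa$ tilts the chords, and it interpolates between the best sweeps for the rotated square of Example 1.1 and for a box.

**Lemma 3.2** *For every quadratic form $q$,*

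$$W\ge2\gamma,\tag{3.3}$$

$$W\ge2\gamma+\tfrac13(\mu\alpha+\nu\gamma)\qquad\text{if }\nu\ge|\mu|.\tag{3.4}$$

*Moreover, for $0\le\kappa\le1$, let $a_0=1-\kappa^2/3$, $b_0=\frac23(1+\kappa^2)$, and $\omega=(5\kappa-\kappa^3)/6$. Then*

$$W\ge c_1\alpha+c_2\beta+(2\kappa-\omega S)\gamma,\tag{3.5}$$

*where $c_1=a_0+b_0\mu^2-\omega\mu\nu$ and $c_2=a_0+b_0\nu^2+\omega\mu\nu$.*

**Theorem 3.3** *Every convex quadrilateral satisfies $V(K)\ge|K|^2/6$. Equality holds if and only if $K$ is a box or a rhombus with axis-parallel diagonals.*

**Proof.** By (2.1), the claim is that $W\ge2\sqrt{\gamma^2+\alpha\beta}$.

Suppose first that $\alpha\beta\le0$. We may assume $\gamma\ge0$, and the claim follows from (3.3). That bound is the sum of four instances of (2.2a), one for each corner triangle, with a diagonal as side $a$. Two are for $q$ and two are for $-q$. If equality holds, all four are tight.

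Let $q_b,q_c$ be the values of the other two sides in a tight instance for $q$. Then (2.2b) gives $q_b\le q_c/3$ and $q_c\le q_b/3$, so both values are nonpositive. Thus all sides of $K$ have nonpositive value. The instances for $-q$ show that all have nonnegative value. Hence $K$ is a box.

Suppose now that $\alpha\beta>0$. The first two substitutions give $\alpha,\beta>0$ and $\gamma\ge0$. Repeating (3.2) preserves these conditions and gives $\nu\ge|\mu|$. With $r=\sqrt{\alpha\beta}$ and $k=\gamma/r$, we must prove

$$\frac{W}{2r}\ge\sqrt{1+k^2}.\tag{3.6}$$

*Case 1: $k\le12/5$.* We have $a_0,b_0\ge\frac23\ge\omega\ge0$ and $|\mu\nu|\le\frac14$. Therefore $c_1,c_2>0$, and

$$\begin{aligned}c_1c_2&=a_0^2+a_0b_0S+(b_0^2-\omega^2)\mu^2\nu^2+b_0\omega\mu\nu(\mu^2-\nu^2)\\&\ge a_0^2+b_0\Big(a_0-\frac\omega4\Big)S\ \ge\ a_0^2+\frac{b_0}2S.\end{aligned}$$

Since $a_0^2+b_0/2=\frac43-\frac{\kappa^2}3+\frac{\kappa^4}9>1$, concavity of the square root gives $\sqrt{c_1c_2}\ge(1-S)a_0+S$, strictly if $S>0$. Using $c_1\alpha+c_2\beta\ge2r\sqrt{c_1c_2}$ in (3.5), we obtain

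$$\frac W{2r}\ge(1-S)\Big[1-\frac{\kappa^2}3+k\kappa\Big]+S\Big[1+k\,\frac{7\kappa+\kappa^3}{12}\Big].\tag{3.7}$$

Choose $\kappa=\min(k,1)$. If $0<k\le1$, both brackets exceed $1+k^2/2\ge\sqrt{1+k^2}$. If $1\le k\le12/5$, the first bracket is $\frac23+k>\sqrt{1+k^2}$, and the second is $1+\frac23k\ge\sqrt{1+k^2}$. As $S<1$, (3.6) holds strictly for $k>0$.

If $k=0$, then (3.6) holds, and equality requires $S=0$ and $\alpha=\beta$. In that case $K$ is a parallelogram whose diagonals have value zero, that is, a rhombus with axis-parallel diagonals.

*Case 2: $k>12/5$.* With $\kappa=1$, (3.5) reads

$$W-2\gamma\ge\tfrac23\big[\alpha(1+2\mu^2-\mu\nu)+\beta(1+2\nu^2+\mu\nu)-S\gamma\big].$$

Let $\theta=|\mu|+\nu<1$, and note that $S\le\theta\nu$. Adding $2\theta$ times (3.4) gives

$$(1+2\theta)(W-2\gamma)\ge\tfrac23\big[\alpha(1+2\mu^2+\mu|\mu|)+\beta(1+2\nu^2+\mu\nu)\big]\ge\tfrac23(\alpha+\beta)\ge\tfrac43r.$$

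Hence $W/(2r)\ge k+\frac29$. Because $\sqrt{1+k^2}-k<\frac15$ for $k>12/5$, (3.6) holds strictly.

Finally, boxes give equality. So do the rhombi, by Example 1.1 and scaling of $x$ and $y$. □

### 3.3 Polygons with More Sides

For general polygons we use parallel chords in two directions adapted to the cell. The following moment estimate links the two directions; see the Appendix for its proof.

**Lemma 3.4** *Let $K$ be a convex polygon in the $(u,v)$-plane with $\int_Kv=\int_Kuv=0$, and let $L(u)$ be the length of its vertical chord at $u$. Then $\int_Kv^2\le\frac19\int L^3\,du$.*

**Proposition 3.5** *Every convex polygon satisfies $V(K)\ge\sqrt3\,|K|^2/(4\pi)$.*

**Proof.** Place the centroid at the origin. An area-preserving linear map makes the covariance matrix of $K$ a multiple of the identity, and a rotation then diagonalizes $q$. After an area-preserving scaling of the axes, we have $q=(u^2-v^2)/2$ and $\int_Kv=\int_Kuv=0$.

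Let $\ell(v)$ be the length of the horizontal chord at $v$. Sweep horizontally for $q$ and vertically for $-q$. Lemmas 2.1 and 3.4 give

$$V_q(K)\ge\frac1{12}\int\ell^3\,dv+\frac1{12}\int L^3\,du\ge\int\Big(\frac{\ell^3}{12}+\frac34v^2\ell\Big)dv.$$

For $\ell\ge0$ and real $c$, we have $\ell^3/12\ge c\ell-\frac43\max(c,0)^{3/2}$. Take $c=\frac34(\rho^2-v^2)$ and use $\int_{-\rho}^\rho(\rho^2-v^2)^{3/2}dv=3\pi\rho^4/8$. This yields

$$V_q(K)\ge\frac34\rho^2|K|-\frac{3\sqrt3\,\pi}{16}\rho^4.$$

The choice $\rho^2=2|K|/(\sqrt3\,\pi)$ completes the proof. □

## 4 Optimal Branching

A straight-cut tree on a box can produce leaves with more than four sides only by also producing triangles. The constants of Section 3 show that the loss on the triangles outweighs the gain.

### 4.1 The Bilinear Term

Let $\phi(n)=6+1.3\,(n-4)$. We have $6\sqrt{3/5}<4.65<\phi(3)$ and $4\pi/\sqrt3<7.26<\phi(5)$. Proposition 3.1, Theorem 3.3, and Proposition 3.5 therefore give, for every convex polygon with $n$ vertices,

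$$V(K)\ge\frac{|K|^2}{\phi(n)},\qquad\text{with strict inequality if }n\ne4.\tag{4.1}$$

**Theorem 4.1** *Let $K_1,\dots,K_N$ be the leaves of a straight-cut tree on a convex polygon $B$ with $m$ vertices. Then*

$$\sum_{i=1}^NV(K_i)\ge\frac{|B|^2}{6N+1.3\,(m-4)}.$$

*If $B$ is a box, the optimal value of (P) is $|B|^2/(6N)$, and a tree is optimal if and only if its leaves are boxes of equal area.*

**Proof.** Let $K_i$ have $n_i$ vertices. Each endpoint of a cut adds at most two to the total vertex count of the cells. Hence $\sum n_i\le m+4(N-1)$, and

$$\sum_{i=1}^N\phi(n_i)\le6N+1.3\,(m-4).\tag{4.2}$$

By (4.1) and the Cauchy–Schwarz inequality,

$$\sum V(K_i)\ge\sum\frac{|K_i|^2}{\phi(n_i)}\ge\frac{|B|^2}{\sum\phi(n_i)},$$

which proves the bound.

Let $B$ be a box. Any $N$ boxes of equal area attain the bound, for example $N$ equal strips. Conversely, equality forces $n_i=4$ for all $i$ and then equal areas. By Theorem 3.3, each leaf is a box or a rhombus with axis-parallel diagonals.

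If some leaves were such rhombi, the boundary of their union would contain a segment lying both on a side of a rhombus and on a side of $B$ or of a box leaf. This is impossible, because no side of these rhombi is parallel to an axis. □

### 4.2 Comparison with Diagonal and Simplicial Branching

Every convex relaxation on a cell contains the hull, so Theorem 4.1 applies to polyhedral and conic envelopes alike. With the same number of leaves, no straight-cut tree on a box improves on the volume given by four linear inequalities on boxes of equal area. For $N=2$, the two coordinate bisections are the only optimal cuts. Bisecting to depth $k$, with any choice of variable at each node, is optimal for $N=2^k$.

On the unit box, (3.1) shows that a diagonal cut leaves volume at least $1/9$, even with exact hulls. A coordinate bisection leaves $1/12$. A gap remains for triangles of any shape, by Proposition 3.1 and the Cauchy–Schwarz inequality.

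**Corollary 4.2** *Every partition of a box $B$ into $N$ triangles has total volume at least $\sqrt{5/3}\,|B|^2/(6N)$. This exceeds the optimal value of (P) by more than $29\%$.*

### 4.3 Other Binary Functions

Branch-and-refine decomposes a problem into functions of one and two variables, so the same question arises for other binary functions. Let $h$ be twice continuously differentiable on a box $B$.

We call a sequence of trees on $B$ *regular* if the number $N$ of leaves tends to infinity and the largest diameter of a leaf is $O(N^{-1/2})$. The implied constant may depend on the sequence. Let $\Gamma(h)$ be the infimum of

$$\liminf\ N\sum_{i=1}^NV_h(K_i)$$

over regular sequences of straight-cut trees. Let $\Gamma_{\rm coord}(h)$ be the same infimum for coordinate trees. The following result is proved in the Appendix.

**Theorem 4.3** *If $\det\nabla^2h\le0$ on $B$, then*

$$\Gamma(h)=\frac16\Big(\int_B|\det\nabla^2h|^{1/4}\Big)^2.$$

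*Moreover, $\Gamma_{\rm coord}(h)=\Gamma(h)$ if and only if $h_{xx}h_{xy}h_{yy}=0$ throughout $B$.*

Both conditions hold for every $C^2$ function that is affine in one variable. This includes $x/y$ on a box with $y>0$, and the products $x\cos y$ and $x\sin y$ that occur in power flow equations. For $x^2y^2$ on a box in the positive quadrant, in contrast, oblique cuts give a strictly smaller constant.

## 5 Conclusion

We have shown that branching on the original variables minimizes the total envelope volume of a bilinear term on a box among all straight-cut trees with a given number of leaves. For $C^2$ functions with nonpositive Hessian determinant and regular sequences of trees, we have characterized when this rule remains asymptotically optimal. These results concern the volume for a single term and do not bound the running time of a solver.

Two questions are left open. The first is whether Theorem 4.1 remains true when cuts may involve the product variable $w$, so that the cells are bounded by hyperbolas. The second is whether the diameter condition in Theorem 4.3 can be removed. On long, thin cells, terms beyond the Hessian can affect the volume at leading order.

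## A Proofs of the Remaining Estimates

**Proof of Lemma 3.2** Let $d_\pm=2(e_1\pm e_2)$. Apply (2.2a) for $q$ to the two corner triangles with side $d_+$, and for $-q$ to the two with side $d_-$. This gives
$$V_q(K)\ge\frac{|K|}{12}\big(q(d_+)-q(d_-)\big)=\frac43|K|\gamma,$$
which is (3.3).

Let $q_R=4q(e_2+g)$, $q_T=4q(e_1+g)$, and $q_B=4q(e_1-g)$ be the values of the sides $s=1$, $t=1$, and $t=-1$. By (2.2b), we may add $q_R-q_B/3$ to $q(d_+)$ in the corner triangle at $P_{1,-1}$. Likewise, we may add $-q_R+q_T/3$ to $-q(d_-)$ in the corner triangle at $P_{1,1}$.

If $\nu\ge|\mu|$, each of these two triangles $T$ has area at least $|K|/2$. In each, take the convex combination of (2.2a) and (2.2b) with weight $|K|/(2|T|)$ on the latter. The terms $q_R$ cancel, and the bound on $V_q(K)$ changes by

$$\frac{|K|}{72}(q_T-q_B)=\frac{2|K|}9(\mu\alpha+\nu\gamma).$$

This proves (3.4).

For (3.5), extend the formula for $P_{s,t}$ to real $t$ and set $m=\kappa(1-|t|)$. Both $t-m$ and $t+m$ are nondecreasing, so the chords from $P_{-1,t-m}$ to $P_{1,t+m}$, for $-1\le t\le1$, sweep $K$. The midpoint of a chord is $te_2+mg$, and half of the chord is the vector $\delta=e_1+me_2+tg$. The area element is therefore $\frac{|K|}2[(1+\mu t)\,dt+(\nu-\mu m)\,dm]$. Lemma 2.1 gives

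$$\frac{3U_q}{2|K|}\ge\frac12\int q(\delta)\big[(1+\mu t)\,dt+(\nu-\mu m)\,dm\big],\tag{A.1}$$

where the integral is taken along the graph of $m$.

Put $a=q(e_1,g)=\mu\alpha+\nu\gamma$ and $b=q(e_2,g)=\mu\gamma-\nu\beta$, so that $q(g)=\mu a+\nu b$. Along $m=0$, the right side of (A.1) equals $\alpha+\mu a+\nu b/3$. By Green's theorem, passing to the graph of $m$ adds the integral of

$$(\gamma-\beta m+bt)(1+\mu t)-\big(a+bm+q(g)t\big)(\nu-\mu m)$$

over the triangle $0\le m\le\kappa(1-|t|)$. Terms odd in $t$ integrate to zero, and the integrals of $1,m,t^2,m^2$ are $\kappa,\kappa^2/3,\kappa/6,\kappa^3/6$. Hence

$$\frac{3U_q}{2|K|}\ge\alpha+\mu a+\frac{\nu b}3+\kappa(\gamma-\nu a)+\frac{\kappa^2}3(\mu a-\nu b-\beta)+\frac{\kappa+\kappa^3}6\mu b.$$

The substitution (3.2) sends $(a,b)$ to $(b,-a)$ and gives

$$\frac{3U_{-q}}{2|K|}\ge\beta-\nu b-\frac{\mu a}3+\kappa(\gamma-\mu b)+\frac{\kappa^2}3(\mu a-\nu b-\alpha)+\frac{\kappa+\kappa^3}6\nu a.$$

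The sum of these inequalities is
$$W\ge a_0(\alpha+\beta)+b_0(\mu a-\nu b)+2\kappa\gamma-\omega(\nu a+\mu b).$$
Since $\mu a-\nu b=\mu^2\alpha+\nu^2\beta$ and $\nu a+\mu b=\mu\nu(\alpha-\beta)+S\gamma$, this is (3.5). □

**Proof of Lemma 3.4** We use a correlation inequality for concave functions, of the type studied by Lupaş (1972), and a case of the moment inequality of Borell (1973). Short proofs of both are included.

Write $K=\{-b(u)\le v\le a(u)\}$, where $a$ and $b$ are concave and $L=a+b$. Let $M_p=\int L^p\,du$, and use the inner product with weight $L\,du$. Then

$$\int_Kv^2=\frac{M_3}{12}+\frac14\|a-b\|^2.\tag{A.2}$$

Let $\Pi$ be the projection onto the orthogonal complement of the affine functions. The hypotheses say that $\Pi(a-b)=a-b$.

We first show that $\langle\Pi a,\Pi b\rangle\ge0$. The function $\Pi a$ is concave and has mean zero. Unless it vanishes, it is positive on an interval with endpoints $u_1<u_2$ and nonpositive elsewhere. Let $\hat b$ be the affine function that agrees with $b$ at $u_1$ and $u_2$. Then $b-\hat b$ is nonnegative on this interval and nonpositive outside it, so $\langle\Pi a,\Pi b\rangle=\langle\Pi a,b-\hat b\rangle\ge0$. Consequently,

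$$\|a-b\|^2\le\|\Pi L\|^2\le\|L-M_2/M_1\|^2=M_3-M_2^2/M_1.\tag{A.3}$$

Next, let $n(s)$ be the length of $\{u:L(u)>s\}$, so that $M_p=p\int_0^\infty s^{p-1}n(s)\,ds$. The function $n$ is positive and concave on $[0,\max L)$ and zero afterwards. Choose $n_0(s)=c\max(s_0-s,0)$ with the same values of $M_1$ and $M_2$. Its first three moments are $cs_0^2/2$, $cs_0^3/3$, and $cs_0^4/4=9M_2^2/(8M_1)$.

By concavity, $\{n>n_0\}$ is an interval. If it is empty, then $n=n_0$ almost everywhere. Otherwise, with $s_1,s_2$ its endpoints, $(s-s_1)(s-s_2)(n-n_0)\le0$ for all $s\ge0$, and we integrate this inequality. In both cases $M_3\le9M_2^2/(8M_1)$. Thus (A.3) is at most $M_3/9$, and (A.2) is at most $M_3/12+M_3/36=M_3/9$. □

**Proof of Theorem 4.3** For a symmetric matrix $H$, let $V_H$ denote the volume for the form $\frac12z^THz$. Suppose that $\|\nabla^2h-H\|\le\epsilon$ on a cell $K$ of diameter $d$. Up to an affine function, $h$ differs from this form by at most $\epsilon d^2/2$ on $K$. Hence

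$$|V_h(K)-V_H(K)|\le\epsilon d^2|K|.\tag{A.4}$$

*Lower bound.* Let $H_i$ be the Hessian at a point of $K_i$. In a regular sequence, (A.4) and uniform continuity of $\nabla^2h$ show that replacing each $V_h(K_i)$ by $V_{H_i}(K_i)$ changes the total by $o(1/N)$. Scaling (4.1) gives $V_{H_i}(K_i)\ge|\det H_i|^{1/2}|K_i|^2/\phi(n_i)$, which is trivial when $\det H_i=0$. By (4.2) and the Cauchy–Schwarz inequality,

$$N\sum_iV_h(K_i)\ge\frac16\Big(\sum_i|\det H_i|^{1/4}|K_i|\Big)^2-o(1).$$

The sum on the right is a Riemann sum, so the lower bound on $\Gamma(h)$ follows.

*Upper bound.* The volume $V_h$ is subadditive in $h$. On a rectangle $R$ with sides $a,b$, with $H$ expressed in the frame of the sides, we therefore have

$$V_H(R)\le\frac{|R|^2}6\Big(|H_{12}|+\frac a{2b}|H_{11}|+\frac b{2a}|H_{22}|\Big).\tag{A.5}$$

Fix $\eta>0$, and cut $B$ into a grid of boxes $B_j$ of diameter at most $\eta$. Express the Hessian $H$ at the center of $B_j$ in an orthonormal frame in which $H_{11}H_{12}H_{22}=0$. An eigenvector frame always qualifies. If $h_{xx}h_{xy}h_{yy}\equiv0$, we use the coordinate frame. Set

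$$C_j=|H_{12}|+\sqrt{(|H_{11}|+\eta)(|H_{22}|+\eta)}+\eta.$$

Then $C_j-|\det H|^{1/2}\to0$ uniformly as $\eta\to0$.

For $\tau>0$, cut $B_j$ by a rectangular grid in its frame, with sides determined by

$$\frac ab=\sqrt{\frac{|H_{22}|+\eta}{|H_{11}|+\eta}},\qquad ab=\frac{\tau}{\sqrt{C_j}}.$$

The result is a straight-cut tree. The aspect ratios are bounded in terms of $\eta$ and $h$ alone. If the boxes $B_j$ are small enough, (A.4) and (A.5) thus give $V_h(R)\le C_j|R|^2/6$ for each complete rectangle.

Keep the $B_j$ fixed and let $\tau\to0$. There are $O(\tau^{-1/2})$ incomplete cells, each with hull volume $O(\tau^2)$. With $\Sigma=\sum_j\sqrt{C_j}\,|B_j|$, we obtain

$$N=\frac\Sigma\tau+O(\tau^{-1/2}),\qquad\sum_iV_h(K_i)\le\frac{\tau\Sigma}6+O(\tau^{3/2}).$$

This sequence is regular, so $\Gamma(h)\le\Sigma^2/6$. Letting $\eta\to0$ proves the formula for $\Gamma(h)$. If $h_{xx}h_{xy}h_{yy}\equiv0$, these are coordinate trees, and so $\Gamma_{\rm coord}(h)=\Gamma(h)$.

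*Necessity.* In the coordinate frame, define the continuous functions

$$r(H)=\sqrt{\max(-H_{11}H_{22},0)},\qquad C(H)=\max_{0\le\kappa\le1}\Big[\Big(1-\frac{\kappa^2}3\Big)r(H)+\kappa|H_{12}|\Big].$$

On a box $R$ we have $\mu=\nu=0$, $|\alpha+\beta|\ge r(H)|R|/4$, and $2|\gamma|=|H_{12}||R|/4$. The substitutions of Section 3.2 make $\alpha+\beta$ and $\gamma$ nonnegative, so (3.5) gives $V_H(R)\ge C(H)|R|^2/6$. The argument for the lower bound now yields

$$\Gamma_{\rm coord}(h)\ge\frac16\Big(\int_B\sqrt{C(\nabla^2h)}\Big)^2.$$

Let $\det H\le0$. If $H_{11}H_{22}\ge0$, then $C(H)=|H_{12}|\ge|\det H|^{1/2}$, strictly when $H_{11}H_{22}>0$. If $H_{11}H_{22}<0$, the estimates of the first bracket in (3.7), with $k=|H_{12}|/r(H)$, give $C(H)\ge|\det H|^{1/2}$, strictly when $H_{12}\ne0$. Here we use that $\frac23+k>\sqrt{1+k^2}$ for all $k\ge1$.

If $h_{xx}h_{xy}h_{yy}$ is nonzero somewhere, the strict inequality holds on a set of positive area. Hence $\Gamma_{\rm coord}(h)>\Gamma(h)$. □
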